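\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb,amsthm}

\newcommand{\eqn}[1]{\begin{align}#1\end{align}}
\newcommand{\eq}[1]{\begin{align*}#1\end{align*}}
\def\subsubsect#1{\vspace{1ex plus 0.5ex minus 0.5ex}\noindent{\bf\boldmath{#1.}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathbf M}
\newcommand{\m}{\mathbf m}
\newcommand{\Mn}{\mathbf M_{norm}}
\newcommand{\leqt}{\stackrel{\times}\leq}
\newcommand{\geqt}{\stackrel{\times}\geq}
\newcommand{\eqt}{\stackrel{\times}=}
\newcommand{\prefix}{\sqsubset}
\newcommand{\prefixeq}{\sqsubseteq}

\begin{document}

\title{\bf\Large\hrule height5pt \vskip 4mm
Universal Prediction of the Halting Sequence
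\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solomonoff induction learns every computable sequence. We show that its
normalised version can also learn the halting problem. The programs can be
listed in a computable order such that, whatever the universal machine, the
predictor has finite total squared error on the resulting halting sequence, and
so makes only finitely many mistakes. More generally, the sequences that occur
as selected bits of a sequence learned in this sense are exactly the limit
computable ones. The same construction shows that the next-bit predictions of
any universal prior decide the halting problem in polynomial time. We also find
limits to these results. In another computable order the predictor fails on
programs that halt, which answers a question of Lattimore, Hutter and Gavane
about partial recursive patterns. Finite total absolute error forces a sequence
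to be $K$-trivial, but does not force it to be computable.
\end{abstract}

\tableofcontents

\newpage
\section{Introduction}

A sequence predictor reads the bits $\omega_1\cdots\omega_{n-1}$ and assigns a
probability to the next one. Solomonoff's predictor \cite{Sol64,Sol78} is built
from the universal semimeasure $\M$. After normalisation, the probability it
gives to the wrong bit is
\eqn{\label{eq-error}
e_n := 1-\Mn(\omega_n|\omega_{<n})
= \frac{\M(\omega_{<n}\neg\omega_n)}{\M(\omega_{<n}0)+\M(\omega_{<n}1)}.
}
If $\omega$ is computable then $\sum_n e_n<\infty$. Without normalisation the
corresponding sum is finite for computable sequences only, which suggests that
computable structure is all that Solomonoff induction can learn.

The known results on selected bits agree with this picture. Lattimore, Hutter
and Gavane \cite{LHG11} proved that $e_n\to0$ along the positions fixed by a
total computable rule, however the other bits are chosen. Bauwens and Kuznetsov
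\cite{BK26} showed that over these positions $\sum e_n^\gamma$ is finite for
every $\gamma>1$, while $\sum e_n$ can diverge. In both papers the bits that get
predicted are bits that a computer could have predicted.

Consider instead the following classification task. A learner is shown all
programs, one at a time and in a computable order. It must say whether each one
halts, and is then told the answer. Every computable learner makes infinitely
many mistakes, since otherwise we could feed it its own answers and decide the
halting problem. This example is mentioned in \cite{LHG11} as lying beyond the
theorem proved there. The authors ask whether their theorem extends to partial
recursive rules, which would at least cover the programs that do halt.

We show that there is a computable order in which $\Mn$ learns the whole halting
sequence, the zeros as well as the ones. Its total squared error is finite, and
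one order works for all universal machines. So after a finite prompt, repeatedly
appending the more likely bit writes out a solution to the halting problem.
Every limit computable sequence can be obtained in this way as a sequence of
selected bits, and no other sequence can.

It is classical that the halting problem can be computed from $\M$ by an
unbounded search. Here the answers are simply the predictions, and this has a
consequence for efficient computation. Whether halting is polynomial-time
reducible to Kolmogorov complexity has been studied since \cite{ABK06}. For the
sets of random strings, there are universal machines with no such reduction,
both for prefix complexity \cite{AFG13} and for plain complexity \cite{Mil26}.
For the a priori complexity $-\log\M$, Day \cite{Day09} found a truth-table
reduction for every universal machine, but with no polynomial time bound. We
give a polynomial-time Turing reduction for every universal machine. It needs
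$-\log\M$ only up to an additive constant.

Two further results mark the limits. First, the order matters. In another
computable order $\Mn$ assigns vanishing probability to the halting of
infinitely many programs that do halt, so the question from \cite{LHG11} has a
negative answer. Second, the total absolute error on a halting sequence can be
made to grow more slowly than any given computable rate, but it cannot be
bounded. Sequences with $\sum_n e_n<\infty$ are $K$-trivial. Some of them are
nevertheless incomputable, so Solomonoff's normalised prior gives positive
probability to an individual incomputable sequence.

\section{Notation and Definitions}

The notation follows \cite{LHG11}. Background can be found in \cite{LV08,DH10}.

\subsubsect{Strings}
Let $\N=\{1,2,\ldots\}$ and $\B=\{0,1\}$. The sets of binary strings of length
$n$, of finite length and of infinite length are $\B^n$, $\B^*$ and $\B^\infty$.
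The empty string is $\epsilon$, the length of $x$ is $\ell(x)$, and
$\neg b:=1-b$. We write $x_{1:n}:=x_1\cdots x_n$ and $x_{<n}:=x_{1:n-1}$. The
prefix and proper prefix relations are $\prefixeq$ and $\prefix$. The string
$x_{<n}\neg x_n$ is the {\it wrong turn} from $x$ at position $n$. The wrong
turns from any $x$ form a prefix free set. Logarithms are to base 2.

\subsubsect{Semimeasures}
We write $f\leqt g$ if $f\leq cg$ for some constant $c>0$, and define $\geqt$
and $\eqt$ accordingly. A real number or real valued function is
{\it enumerable} if it is the limit of a computable non-decreasing sequence of
rational approximations. A {\it semimeasure} is a function $\nu:\B^*\to[0,1]$
with $\nu(x)\geq\nu(x0)+\nu(x1)$. Its sum over a prefix free set of extensions
of $x$ is at most $\nu(x)$. The approximations to an enumerable semimeasure may
be taken to be semimeasures themselves.

\begin{definition}[Universal Prior]
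A {\it universal prior} is an enumerable semimeasure $\M$ such that
$\M\geqt\nu$ for every enumerable semimeasure $\nu$. Its normalisation is the
measure with $\Mn(b|x):=\M(xb)/(\M(x0)+\M(x1))$.
\end{definition}

This includes the prior of every universal monotone machine. Fix a universal
prior $\M$ and computable rational approximations $\M_s$ increasing to it. We
may assume that $\M_s(x)\geq\M_s(xb)$ and $\M_0(x)\geqt2^{-\ell(x)}$. Prefix
complexity is denoted by $K$, and $\m(x):=2^{-K(x)}$ has increasing
approximations $\m_s$. For a partial recursive function $g$ we let $K(g)$ be the
least complexity of an index of $g$.

\subsubsect{Errors}
Given $\omega\in\B^\infty$, the error $e_n$ is defined by Equation
(\ref{eq-error}). It is often easier to work with the odds against the true bit,
\eq{
h_n:=\frac{\M(\omega_{<n}\neg\omega_n)}{\M(\omega_{1:n})},
\qquad e_n=\frac{h_n}{1+h_n}.
}
Changing the universal prior changes $h_n$, and hence $e_n$, by a bounded
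factor. Therefore the properties $e_n\to0$ and $\sum_n e_n^\gamma<\infty$ depend
on $\omega$ alone.

\subsubsect{Computability}
A sequence $\omega$ is {\it recursively enumerable} (r.e.) if
$\{n:\omega_n=1\}$ is. It is {\it limit computable} if it is the pointwise limit
of a uniformly computable family of sequences, or equivalently if it is
computable with a halting oracle. It is {\it $K$-trivial} if
$K(\omega_{1:n})\leq K(n)+O(1)$. A real is {\it Martin-L\"of random} if it lies
outside $\bigcap_kU_k$ whenever the $U_k$ are uniformly r.e.\ unions of open
rational intervals with Lebesgue measure $O(2^{-k})$.

\begin{definition}[Halting Sequences]
Fix a standard numbering of programs. Let $\chi_n:=1$ if the $n$th program halts
and $\chi_n:=0$ otherwise. A {\it halting sequence} is a sequence
$\chi_{\theta(1)}\chi_{\theta(2)}\cdots$ where $\theta$ is a computable
permutation of $\N$.
\end{definition}

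\begin{theorem}\label{thm-known}
The following results are known.
\begin{enumerate}
\item If $P:\B^*\to[0,\infty)$ is enumerable and has a finite sum, then
$P\leqt\m$. Also $\m(xb)\eqt\m(x\neg b)\leqt\M(x\neg b)$ \cite{LV08}.
\item $\inf_n\M(\omega_{1:n})>0$ if and only if $\omega$ is computable
\cite{LV08}.
\item There is an enumerable Martin-L\"of random real $\Omega\in(0,1)$. For
every enumerable real $a$, the real $\Omega/2+a$ is Martin-L\"of random
\cite[Chapters 6 and 9]{DH10}.
\item If $\omega$ is r.e.\ and $\chi_n=\omega_{i(n)}$ for an injective
computable function $i$, then $\omega$ is a halting sequence. This is a case of
Myhill's isomorphism theorem \cite{Myh55}.
\item No $K$-trivial sequence computes $\chi$ \cite{DHNS03}.
\end{enumerate}
\end{theorem}

\section{$\Mn$ Predicts a Halting Sequence}

The main result of this paper is the following.

\begin{theorem}\label{thm-halting}
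Let $G:\N\to\N$ be computable, non-decreasing and unbounded. There is a halting
sequence $\omega$ such that for every universal prior,
\eq{
\sum_{n=1}^\infty e_n^\gamma<\infty\ \text{ for all }\gamma>1,
\qquad\text{and}\qquad
\sum_{n=1}^N e_n\leq G(N)+O(1).
}
In particular, $\lim_{n\to\infty}\Mn(\omega_n|\omega_{<n})=1$.
\end{theorem}

It makes no difference if the text of each program is written in front of its
label, as is usual in online classification. Inserting and deleting these texts
are computable monotone maps, so the odds on the labels change by a bounded
factor.

The second theorem says exactly what a predictable sequence can contain. Cut
$\omega$ into groups of four bits, and let $\operatorname{sel}(\omega)$ consist
of the fourth bits of those groups whose third bit is $1$.

\begin{theorem}\label{thm-limit}
For $\alpha\in\B^\infty$ the following are equivalent.
\begin{enumerate}
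\item $\alpha$ is limit computable.
\item $\alpha=\operatorname{sel}(\omega)$ for some $\omega$ with
$\sum_ne_n^\gamma<\infty$ for all $\gamma>1$ and with finite total error on the
selected bits.
\item $\alpha=\operatorname{sel}(\omega)$ for some $\omega$ with $e_n\to0$.
\end{enumerate}
\end{theorem}

Both theorems come from one construction. An enumerable semimeasure cannot
withdraw weight from a wrong guess, but it can outbid it. At each level we make
a first guess with a small fraction of the available weight and reserve the rest
for a second guess. If the second guess is made, then it outweighs the first. If
it is never made, then normalisation discards the reserve. The difficulty is
that $\M$ may put weight of its own on the wrong turns. We arrange that such
weight is wasted, and let a random real decide which guesses stand. Since the
total waste is finite, it is negligible along the path of a random real.

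Placing weight to the left of an enumerable random real is an idea of Hutter and
Muchnik \cite{HM07}, who used it to make one particular universal prior fail to
converge. Moving to a branch that $\M$ has so far neglected is familiar from
\cite[Lemma 14]{LHG11}, and forcing an enumerable random real to move is
familiar from \cite{KS01}.

\subsubsect{The construction}
There are three parameters. The first is a computable sequence of rationals
$q_n\in(0,\frac12]$. The second is a computable sequence of rationals
$a_s\geq0$, called {\it pushes}, with $\sum_sa_s\leq\frac12$. The third is an
algorithm for choosing finite strings $y(\sigma)$, called {\it messages}, which
may inspect the construction so far.

Let $I_\epsilon:=[0,1)$. For $\sigma\in\B^{n-1}$, split $I_\sigma$ into two
half-open intervals, with the fraction $q_n$ on the left forming $I_{\sigma0}$
and the rest forming $I_{\sigma1}$. Let $\lambda(\sigma)$ be the length of
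$I_\sigma$. For $\sigma\in\B^n$ we have
\eq{
\lambda(\sigma)\leq\pi_n:=\prod_{i=1}^n(1-q_i).
}
Let $\Omega_s\geq0$ be computable rationals increasing to $\Omega$, and put
$\beta_s:=\Omega_s/2+a_1+\cdots+a_s$. By Theorem \ref{thm-known} the limit
$\beta\in(0,1)$ is Martin-L\"of random. Let $\sigma^n$ be the string of length
$n$ with $\beta\in I_{\sigma^n}$. Since $\beta$ is irrational, it lies in the
interior of this interval.

The following process {\it visits} certain strings $\sigma$, each at most once,
and assigns them strings $x(\sigma)$.
\begin{enumerate}
\item Visit $\epsilon$, let $x(\epsilon):=\epsilon$, and begin stage $s:=1$.
\item For $n=1,\ldots,s$ in turn, let $\sigma b$ be the string of length $n$
with $\beta_s\in I_{\sigma b}$. If it has not been visited, then visit it and
let
\eq{
u(\sigma b):=\begin{cases}
00&\text{if }b=0,\\
10&\text{if }b=1\text{ and }\M_s(x(\sigma)1)\leq\M_s(x(\sigma)01),\\
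01&\text{otherwise.}
\end{cases}
}
Then choose the message $y(\sigma b)$ and let
$x(\sigma b):=x(\sigma)u(\sigma b)y(\sigma b)$.
\item Increase $s$ by one and return to step 2.
\end{enumerate}
The map $x$ preserves prefixes and sends incomparable strings to incomparable
strings. Every $\sigma^n$ is visited, and no string whose interval lies to the
right of $\beta$ is ever visited. The {\it result} of the construction is
\eq{
\omega:=u(\sigma^1)y(\sigma^1)\,u(\sigma^2)y(\sigma^2)\cdots.
}

\begin{lemma}\label{lem-main}
For any choice of the parameters, the result $\omega$ has these properties.
\begin{enumerate}
\item If $\sigma^n$ is visited at stage $s$, then $a_t<\pi_n$ for all $t>s$.
\item The total error on the bits of all the messages is finite.
\item There are a constant $C$ and a summable sequence $\delta_n$ such that the
total error on the two bits of $u(\sigma^n)$ is at most $Cq_n+\delta_n$.
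\end{enumerate}
\end{lemma}

The randomness of $\beta$ enters the proof through the next lemma.

\begin{lemma}\label{lem-random}
Call $w:\B^*\to[0,\infty)$ {\rm small} if it is enumerable and has a finite sum.
\begin{enumerate}
\item If $w$ is small, then $\sum_nw(\sigma^n)/\lambda(\sigma^n)<\infty$.
\item If $\rho$ is an enumerable semimeasure, then there are a constant $C$ and
a small $w$ such that $\rho(\sigma^nb)\leq C\lambda(\sigma^nb)+w(\sigma^nb)$ for
all $n\geq0$ and both $b\in\B$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\xi\in[0,1]$ let $F(\xi)$ be the sum of $w(\sigma)/\lambda(\sigma)$ over
all $\sigma$ such that $\xi$ is in the interior of $I_\sigma$. The integral of
$F$ is $\sum_\sigma w(\sigma)<\infty$. So the sets $\{F>2^k\}$ are uniformly
r.e.\ open sets of measure $O(2^{-k})$, and $F(\beta)<\infty$. This proves the
first part.

The intervals $I_\sigma$ with $\rho(\sigma)>2^k\lambda(\sigma)$ can be
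enumerated and cover a set of measure at most $2^{-k}$. Since $\beta$ is random,
there is an integer $C$ with $\rho(\sigma^n)\leq C\lambda(\sigma^n)$ for all
$n\geq0$. Let $\rho_t$ be computable rational semimeasures increasing to $\rho$,
with $\rho_0=0$. Call $\tau$ {\it active} at time $t$ if
$\rho_t(\sigma)\leq C\lambda(\sigma)$ for all $\sigma\prefix\tau$, and define
\eq{
w(\tau):=\sup\left\{\max\{0,\rho_t(\tau)-C\lambda(\tau)\}:
\tau\text{ is active at time }t\right\}.
}
This function is enumerable. Each $\sigma^nb$ is active at all times, so the
required inequality holds.

It remains to bound the sum of $w$. Fix $N$ and consider only strings of length
at most $N$ and times at most $N$. Let $t(\tau)$ be the last such time at which
$\tau$ is active, and let
$w_N(\tau):=\max\{0,\rho_{t(\tau)}(\tau)-C\lambda(\tau)\}$. We claim that
\eqn{\label{eq-excess}
\sum_{\tau':\,\tau\prefixeq\tau'}w_N(\tau')\leq\rho_{t(\tau)}(\tau).
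}
This is clear if $\ell(\tau)=N$. Otherwise $t':=t(\tau0)=t(\tau1)\leq t(\tau)$.
By induction from the leaves, the proper extensions of $\tau$ contribute at most
\eq{
\rho_{t'}(\tau0)+\rho_{t'}(\tau1)\leq\rho_{t'}(\tau)
\leq\min\{\rho_{t(\tau)}(\tau),C\lambda(\tau)\},
}
where we used that $\tau0$ is active at time $t'$. Adding $w_N(\tau)$ gives
Equation (\ref{eq-excess}). Taking $\tau=\epsilon$ and letting $N\to\infty$
shows that $\sum_\tau w(\tau)\leq1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-main}]
If $\sigma^n$ is visited at stage $s$, then $\beta_s$ and $\beta$ both lie in
$I_{\sigma^n}$. Hence $a_t\leq\beta-\beta_s<\pi_n$ for $t>s$, which is the first
part. For the other parts we bound $\M$ from below along $\omega$ and from above
on the wrong turns.

Let $\nu(z)$ be the Lebesgue measure of the union of the $I_\sigma$ over visited
$\sigma$ with $z\prefixeq x(\sigma)$. If $I_\sigma$ and $I_\tau$ meet, then
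$x(\sigma)$ and $x(\tau)$ are comparable. So the unions for $z0$ and $z1$ are
disjoint, and $\nu$ is an enumerable semimeasure. Therefore
\eqn{\label{eq-lower}
\M(x(\sigma))\geqt\lambda(\sigma)\qquad\text{for all visited }\sigma.
}

For visited $\sigma$, let $E_\sigma$ be the set of infinite sequences that
extend $x(\sigma)$ but extend no $x(\sigma b)$ with $\sigma b$ visited. These
sets are pairwise disjoint. Say that a string is {\it lost at} $\sigma$ if all
its infinite extensions lie in $E_\sigma$. Strings lost at different $\sigma$
are incomparable. So if $Z_\sigma$ is a prefix free set of strings lost at
$\sigma$ for each visited $\sigma$, then
\eqn{\label{eq-lost}
\sum_\sigma\sum_{z\in Z_\sigma}\M(z)\leq1.
}
Now let $\sigma b$ be visited, and consider the wrong turns from $x(\sigma b)$
at the positions of $u(\sigma b)y(\sigma b)$. We divide them into three kinds.
The functions defined below are zero wherever no value is given.

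\medskip\noindent{\it Turns towards a second guess.}
These are $x(\sigma)1$ and $x(\sigma)01$, when $b=0$. For every visited $\sigma$
let
\eq{
w_1(\sigma0):=\sup_t\ \max\{\M_t(x(\sigma)1),\M_t(x(\sigma)01)\},
}
where $t$ runs up to and including the stage at which $\sigma1$ is visited, or
over all stages if this never happens. Then $w_1$ is enumerable. If $\sigma1$ is
never visited, then both strings are lost at $\sigma$. If it is visited at stage
$s$, then the choice of $u(\sigma1)$ ensures that a string attaining the maximum
at stage $s$ is lost at $\sigma$. By Equation (\ref{eq-lost}), $w_1$ is small.

\medskip\noindent{\it Turns towards a first guess.}
When $b=1$ there is one wrong turn that is a prefix of $x(\sigma)00$. It is
$x(\sigma)0$ if $u(\sigma1)=10$ and $x(\sigma)00$ if $u(\sigma1)=01$. Let
$\rho(\epsilon):=\M(\epsilon)$, and for every visited $\sigma$ let
\eq{
(\rho(\sigma0),\rho(\sigma1)):=\begin{cases}
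(\M(x(\sigma)00),\ 0)&\text{if }\sigma1\text{ is never visited},\\
(\M(x(\sigma)0),\ \M(x(\sigma)1))&\text{if }u(\sigma1)=10,\\
(\M(x(\sigma)00),\ \M(x(\sigma)01))&\text{if }u(\sigma1)=01.
\end{cases}
}
The wrong turn in question has weight $\rho(\sigma0)$. Passing from the first
case to either of the others can only increase the values, so $\rho$ is
enumerable. It is a semimeasure because
$\rho(\sigma0)+\rho(\sigma1)\leq\M(x(\sigma))\leq\rho(\sigma)$ for visited
$\sigma$. By Lemma \ref{lem-random} there are $C$ and a small $w_2$ with
\eq{
\rho(\sigma^{n-1}0)\leq Cq_n\lambda(\sigma^{n-1})+w_2(\sigma^{n-1}0)
\qquad\text{for all }n.
}

\medskip\noindent{\it All other turns.}
If $b=0$, these extend $x(\sigma)00$ and are incomparable with $x(\sigma0)$. If
$b=1$, they are incomparable with both $x(\sigma)00$ and $x(\sigma1)$. In either
case they are lost at $\sigma$. Let $w_3(\sigma b)$ be their total weight under
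$\M$. The set of these turns is known once $\sigma b$ is visited, so $w_3$ is
enumerable. Its sum is at most $2$ by Equation (\ref{eq-lost}).

\medskip
Define a small function $w$ by
\eq{
w(\sigma0):=2w_1(\sigma0)+w_3(\sigma0),\qquad
w(\sigma1):=w_2(\sigma0)+w_3(\sigma1).
}
Write $\sigma^n=\sigma b$. If $b=0$, then $\sigma1$ is never visited, so the
wrong turns in $u(\sigma^n)y(\sigma^n)$ have total weight at most $w(\sigma^n)$.
If $b=1$, then $\lambda(\sigma)\leq2\lambda(\sigma^n)$, so they have total
weight at most $2Cq_n\lambda(\sigma^n)+w(\sigma^n)$. In both cases those in
$y(\sigma^n)$ are of the third kind and have total weight at most $w(\sigma^n)$.
At each of these positions $i$ we have $\M(\omega_{1:i})\geqt\lambda(\sigma^n)$
by Equation (\ref{eq-lower}). Since $e_i\leq h_i$, the second and third parts
now follow from the first part of Lemma \ref{lem-random}.
\end{proof}

For the two theorems we take
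\eqn{\label{eq-q}
q_n:=\frac2{n+3},\qquad\text{so that}\qquad\pi_n=\frac6{(n+2)(n+3)}.
}
Lemma \ref{lem-main} then gives $\sum_ne_n^\gamma<\infty$ for every $\gamma>1$.

\begin{proof}[Proof of Theorem \ref{thm-halting}]
The messages will carry the bits of $\chi$. They will also record the abandoned
guesses, which makes the result r.e.

Let $\chi^s$ be a computable enumeration of $\chi$ in which at most one bit
changes at each stage and the first nine bits are correct from the start. Let
$a_s:=\pi_n$ if bit $n$ changes at stage $s$, and $a_s:=0$ if no bit changes.
Then $\sum_sa_s\leq\sum_{n\geq10}\pi_n=\frac12$. Choose a computable sequence
$k_n$ with $G(k_n)\geq n+1$.

Give every string $\tau$ a two-bit register $v(\tau)$. It initially holds $00$,
and is set to $u(\tau1)$ if and when $\tau1$ is visited. Order each $\B^n$
lexicographically. When $\sigma b\in\B^n$ is visited at stage $s$, let
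$y(\sigma b)$ be the concatenation of
\begin{enumerate}
\item one copy of $00$ for each $\tau\in\B^{n-1}$ after $\sigma$,
\item the string $\chi^s_n0^{k_n}$,
\item the current contents of $v(\tau)$ for each $\tau\in\B^n$ before
$\sigma b$, in order.
\end{enumerate}
Let $T_n$ be the concatenation of the final contents of the $v(\tau)$ for
$\tau\in\B^{n-1}$. We claim that the result of the construction is
\eqn{\label{eq-tables}
\omega=T_1\,\chi_10^{k_1}\,T_2\,\chi_20^{k_2}\,T_3\,\chi_30^{k_3}\cdots.
}
Suppose $\sigma^n$ is visited at stage $s$. Then $\chi_n^s=\chi_n$ by the first
part of Lemma \ref{lem-main}. If $\tau\in\B^n$ comes before $\sigma^n$, then
$\beta_s$ has already passed $I_\tau$, so $v(\tau)$ has its final value. If
$\tau$ comes after $\sigma^n$, then $\tau1$ is never visited and $v(\tau)=00$.
Finally, $v(\sigma^{n-1})=u(\sigma^n)$. This holds by definition if $\sigma^n$
ends in $1$, and both sides are $00$ if it ends in $0$. The claim follows.

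Bits of registers change only from $0$ to $1$, so Equation (\ref{eq-tables})
shows that $\omega$ is r.e. It contains $\chi_n$ at a position computable from
$n$. By Theorem \ref{thm-known} it is a halting sequence.

Let $T_n$ be the last table that meets the first $N$ positions. Then
$n\leq G(N)$ by the choice of the $k_i$. Since $u(\sigma^i)$ lies in $T_i$,
Lemma \ref{lem-main} bounds the total error up to $N$ by
$C\sum_{i\leq n}q_i+O(1)=O(1+\log G(N))$. This bound survives a change of
universal prior, and is at most $G(N)+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-limit}]
Clearly (2) implies (3). If $e_n\to0$, then for all large $n$ the bit $\omega_n$
is the unique $b$ with $\M(\omega_{<n}b)>2\M(\omega_{<n}\neg b)$. A halting
oracle can find this bit, so (3) implies (1).

Now let $\alpha^s$ be a computable approximation to $\alpha$. We may assume that
each stage updates a single bit whose index is computable from the stage. Let
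$j_s(k)$ be the number of changes to bit $k$ up to and including stage $s$. Put
$a_s:=2^{-k-j_{s-1}(k)-2}$ if bit $k$ changes at stage $s$, and $a_s:=0$ if no
bit changes. Then $\sum_sa_s\leq\frac12$.

Suppose $\sigma\in\B^n$ is visited at stage $s$ and that exactly $k-1$ of the
messages of its non-empty proper prefixes begin with $1$. Let
\eq{
y(\sigma):=\begin{cases}
1\alpha_k^s&\text{if }\pi_n\leq2^{-k-j_s(k)-2},\\
00&\text{otherwise.}
\end{cases}
}
If the first case applies to $\sigma^n$, then $\alpha_k^s=\alpha_k$, because the
next change to bit $k$ would give a push of at least $\pi_n$. Every $k$ is
eventually reached along the $\sigma^n$, because $\pi_n\to0$ and $j_s(k)$ is
bounded in $s$. Hence $\operatorname{sel}(\omega)=\alpha$. The error bounds in
(2) follow from Lemma \ref{lem-main} and Equation (\ref{eq-q}).
\end{proof}

\section{$\Mn$ Decides Halting in Polynomial Time}

Only very rough access to the predictor is needed in this section.

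\begin{definition}[Coarse Predictors]
A function $\Phi:\B^*\to\B$ is a {\it coarse predictor} if there is a constant
$c\geq1$ such that $\Phi(x)=b$ whenever $\M(xb)>c\,\M(x\neg b)$.
\end{definition}

Choosing the more likely bit under any universal prior, with ties broken
arbitrarily, gives a coarse predictor. So does comparing the values at $x0$ and
$x1$ of any function within an additive constant of $-\log\M$.

\begin{theorem}\label{thm-poly}
Let $\Phi$ be a coarse predictor. Every r.e.\ set $A\subseteq\B^*$ is decidable
in deterministic polynomial time with oracle $\Phi$.
\end{theorem}

In particular, for every universal prior the set $\{(x,k):\M(x)>2^{-k}\}$ is
complete for the r.e.\ sets under polynomial-time Turing reductions.

The reduction has the predictor write its own training set. A short list of
labelled examples is enough to make $\M$ classify all strings of a given length,
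and Lemma \ref{lem-main} makes $\M$ produce such a list quickly. The first step
is an analogue of the non-uniform reductions to random strings in
\cite{ABKMR06}. It rests on a mistake bound for selected bits, and bounds of
this kind are not new. There is a polynomial bound for time-bounded classifiers
in \cite{BK26}, and Hou \cite{Hou26} reports a linear bound on the squared error
due to Milovanov. We include a proof of the version we need. Write $A(p):=1$ if
$p\in A$ and $A(p):=0$ otherwise.

\begin{lemma}\label{lem-train}
Let $A$ be r.e. For all large $m$ there is a string
$z=p^1A(p^1)\cdots p^jA(p^j)$, with $0\leq j<m^3$ and all $p^i\in\B^m$, such
that
\eq{
\M(z\,p\,A(p))>4m\,\M(z\,p\,\neg A(p))\qquad\text{for all }p\in\B^m.
}
\end{lemma}

\begin{proof}
A {\it query} is a string $v=p^1A(p^1)\cdots p^jA(p^j)\,p$ with $j\geq0$ and
$p^i,p\in\B^m$. Write $v^+:=vA(p)$ and $v^-:=v\neg A(p)$. The strings $v^-$ form
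a prefix free set. Call $v$ {\it bad} if $\M(v^+)\leq4m\M(v^-)$. We show that a
chain $v_1\prefix\cdots\prefix v_J$ of bad queries has length $J=O(m^2)$. The
lemma follows by starting from $z=\epsilon$ and appending $pA(p)$ for as long as
some $zp$ is bad.

A {\it token} of $v$ is a pair $d=(v,i)$ with $i\in\N$ and $\M(v^-)>2^{-i}$. Its
weight is $|d|:=2^{-i-1}$. The tokens of $v$ have total weight at most
$\M(v^-)$, and the heaviest has weight at least $\M(v^-)/4$. Given $A\cap\B^m$,
the tokens can be enumerated. Each token $d$ of $v$ {\it adopts} the tokens of
queries properly extending $v$, in order of enumeration, for as long as their
total weight remains at most $16m|d|$. Consider the following random process.
\begin{enumerate}
\item Start at token $d$ with probability $|d|$.
\item On reaching a token $d$ of $v$, extend the output to $v^+$.
\item Move to a token $d'$ adopted by $d$ with probability $|d'|/(16m|d|)$ and
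return to step 2.
\end{enumerate}
With any probability left over in steps 1 and 3, nothing more is output. The
probability $\nu(x)$ that the output extends $x$ is an enumerable semimeasure.
The set $A\cap\B^m$ can be computed from $m$ and its size. Mixing over all $m$
and all $2^m+1$ candidate sizes with weights $8^{-m}$ gives $\M\geqt8^{-m}\nu$,
with a constant independent of $m$.

Let $d_i$ be the heaviest token of $v_i$. The tokens of queries properly
extending $v_i$ have total weight at most
$\M(v_i^+)\leq4m\M(v_i^-)\leq16m|d_i|$, so $d_i$ adopts all of them. For each
set of $k$ tokens among $d_1,\ldots,d_{J-1}$, the process therefore reaches
$d_J$ through exactly these tokens with probability $|d_J|(16m)^{-k}$. Summing
over the sets,
\eq{
16m|d_J|\geq\M(v_J^+)\geqt8^{-m}|d_J|\left(1+\frac1{16m}\right)^{J-1}.
}
Hence $J=O(m^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-poly}]
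Let $A_s$ be a computable enumeration of $A$, let $L_m:=m^3(m+1)$, and let
$R_s(x)$ be $\M_s(x)$ rounded down to a power of two. Let $z^{m,s}$ be the first
string $z$ of length at most $L_m-m-1$ such that
\eq{
R_s(z\,p\,A_s(p))\geq2m\,R_s(z\,p\,\neg A_s(p))\qquad\text{for all }p\in\B^m,
}
or $\epsilon$ if there is none. Since $\M_0(x)\geqt2^{-\ell(x)}$, each value
$R_s(x)$ with $\ell(x)\leq L_m$ changes $O(L_m)$ times. So $z^{m,s}$ changes at
most $2^{O(m^4)}$ times and has a limit $z^m$. The final value of $R_s(x)$ lies
between $\M(x)/2$ and $\M(x)$. For large $m$ the string from Lemma
\ref{lem-train} therefore passes the test in the limit. Hence $z^m$ passes it
too, and
\eqn{\label{eq-train}
\M(z^m\,p\,A(p))\geq m\,\M(z^m\,p\,\neg A(p))\qquad\text{for all }p\in\B^m.
}

Apply the construction with $q_n:=1/(2\lceil\sqrt n\rceil)$, so that
$\pi_n\leq\exp(-nq_n)\leq\exp(-\sqrt n/4)$. Let $a_s$ be the sum of
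$\pi_{m^{10}}$ over those $m$ with $m_0\leq m\leq s$ and
$z^{m,s}\neq z^{m,s-1}$. For a large enough constant $m_0$,
\eq{
\sum_sa_s\leq\sum_{m\geq m_0}2^{O(m^4)}\exp(-m^5/4)\leq\tfrac12.
}
If $\sigma$ has length $m^{10}$ with $m\geq m_0$ and is visited at stage $s$,
let $y(\sigma)$ be $z^{m,s}1$ padded with zeros to length $L_m$. All other
messages are empty. Such a $\sigma$ is visited only at a stage $s\geq m$, so the
first part of Lemma \ref{lem-main} shows that the message at level $m^{10}$ of
the result $\omega$ encodes $z^m$. It occupies an easily computed interval of
positions within the first $O(m^{10})$.

Since $q_n\to0$, the other parts of Lemma \ref{lem-main} give $h_n\to0$. So
there is an $N$ with $\Phi(\omega_{<n})=\omega_n$ for all $n>N$. The algorithm
stores $\omega_{1:N}$ and the answers for finitely many short inputs. On any
other input $p$, of length $m$, it proceeds as follows.
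\begin{enumerate}
\item Start with $x:=\omega_{1:N}$ and repeat $x:=x\Phi(x)$ until the message at
level $m^{10}$ is complete.
\item Read off $z^m$ and output $\Phi(z^mp)$.
\end{enumerate}
By Equation (\ref{eq-train}) the output is $A(p)$ for all large $m$.
\end{proof}

The three open questions of \cite{LHG11} ask for stochastic rules, for an error
bound linear in the complexity of the rule, and for partial recursive rules.
Theorem \ref{thm-poly} provides all three at once, if polynomially many calls to
Solomonoff's predictor are allowed for each bit. For a partial function
$g:\B^*\to\Q\cap[0,1]$ write $g(1|x):=g(x)$ and $g(0|x):=1-g(x)$.

\begin{corollary}\label{cor-experts}
Let $\Phi$ be a coarse predictor. There is a predictor $P$, computable in
polynomial time with oracle $\Phi$, such that for every partial recursive
$g:\B^*\to\Q\cap[0,1]$, every $\omega\in\B^\infty$ and every $N$,
\eq{
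\sum_{n\leq N:\ g(\omega_{<n})\text{ defined}}
\log\frac{g(\omega_n|\omega_{<n})}{P(\omega_n|\omega_{<n})}\leq2K(g)+O(1).
}
\end{corollary}

If $g$ is deterministic and correct wherever it is defined along $\omega$, then
$P$ has total error $O(K(g))$ on these bits. If these bits are sampled from $g$,
then Pinsker's inequality bounds the expected total squared difference between
$P$ and $g$ by $O(K(g))$. The other bits may depend on the past in any way.

\begin{proof}
We use the specialists algorithm of \cite{FSSW97}. Each halting program $p$ of
the universal prefix machine names a partial recursive rule $g_p$, and is an
expert of initial weight $2^{-\ell(p)}$. It is awake at time $n$ if
$\ell(p)\leq n$ and $g_p(\omega_{<n})$ is defined. One more expert has initial
weight $1$, is always awake, and predicts $\frac12$. Let $Q(\cdot|\omega_{<n})$
be the weighted mean of the predictions of the awake experts. The weight of each
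awake expert is then multiplied by its probability for $\omega_n$ and divided by
$Q(\omega_n|\omega_{<n})$.

The total weight never changes and is at most $2$. So the sum of $\log(g_p/Q)$
over the times up to $N$ at which $p$ is awake is at most $\ell(p)+1$. The same
argument for the extra expert bounds the sum of $\log(1/Q)$ over the times
$n<\ell(p)$ by $\ell(p)$. Hence $Q$ satisfies the required inequality. With
$D:=2^{n+2}$, let
$P(1|\omega_{<n}):=(\lfloor(D-2)Q(1|\omega_{<n})\rfloor+1)/D$. Then
$P\geq(1-2^{-n-1})Q$ for both bits, which costs only a constant in total.

The value $P(1|\omega_{<n})$ is computable from $\omega_{<n}$ and the number of
pairs $(p,i)$ such that $i\leq n$ and $p$ is awake at time $i$. This number is
below $n2^{n+1}$, so binary search finds it with $O(n)$ queries to a fixed r.e.\
set. Each of the $n+2$ digits of $P(1|\omega_{<n})$ then takes one more such
query. All queries have length $O(n)$, so Theorem \ref{thm-poly} applies.
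\end{proof}

\section{$\Mn$ Fails to Predict Partial Recursive Patterns}

The order of the programs in Theorem \ref{thm-halting} cannot be arbitrary.

\begin{theorem}\label{thm-partial}
There are a halting sequence $\omega$ and positions $i_1<i_2<\cdots$ such that
$\omega_{i_k}=1$ for all $k$, but $\lim_{k\to\infty}\Mn(1|\omega_{<i_k})=0$.
\end{theorem}

Let $f(x):=1$ if $\omega_{\ell(x)+1}=1$, and leave $f(x)$ undefined otherwise.
This rule is partial recursive and is never wrong on $\omega$. So
\cite[Theorem 10]{LHG11} does not extend to partial recursive rules, as its
authors suspected.

\begin{proof}
We build $\omega$ from blocks. Let $n_k$ be the number of positions before block
$k$, and let $L_k:=8^{n_k}$. Let $j_k$ be the largest $j$ with $0\leq j<L_k$
such that
\eqn{\label{eq-light}
\sum_{x\in\B^{n_k}}\M(x0^j1)\leq1/L_k.
}
It exists because the strings $x0^j1$ form a prefix free set. Block $k$ is
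$0^{j_k}1^{L_k-j_k}\chi_k$, and its length $L_k+1$ is computable.

For $0\leq j<L_k$, bit $j+1$ of the block is $1$ exactly when Equation
(\ref{eq-light}) fails for all larger values below $L_k$. This is an r.e.\
condition, so $\omega$ is r.e. By Theorem \ref{thm-known} it is a halting
sequence.

Choosing a string $x$ with probability $2^{-2\ell(x)-1}$ and printing
$x000\cdots$ shows that $\M(x0^j)\geqt4^{-\ell(x)}$ for all $x$ and $j$. Let
$i_k$ be the position of the first $1$ in block $k$, and let
$x:=\omega_{1:n_k}$. Then
\eq{
\Mn(1|\omega_{<i_k})\leq\frac{\M(x0^{j_k}1)}{\M(x0^{j_k+1})}
\leqt\frac{8^{-n_k}}{4^{-n_k}}=2^{-n_k},
}
which tends to zero.
\end{proof}

\section{Sequences with Finite Total Error}

The condition $\sum_ne_n<\infty$ is equivalent to $\inf_n\Mn(\omega_{1:n})>0$.
It says that $\Mn$ gives positive probability to the single sequence $\omega$.
For $\M$ only computable sequences have this property. For $\Mn$ the class is
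larger, but much smaller than the one in Theorem \ref{thm-limit}.

\begin{theorem}\label{thm-trivial}
If $\sum_ne_n<\infty$, then $\omega$ is $K$-trivial.
\end{theorem}

\begin{theorem}\label{thm-atom}
There is an incomputable r.e.\ sequence $\omega$ with $\sum_ne_n<\infty$.
\end{theorem}

No halting sequence is $K$-trivial. So in Theorem \ref{thm-halting} we cannot
take $\gamma=1$, nor can we take $G$ bounded.

For the first proof we use the predictor to approximate $\omega$, and place a
weight proportional to $\m(n)$ on the first $n$ bits of each approximation. This
is affordable because the abandoned branches are light.

\begin{proof}[Proof of Theorem \ref{thm-trivial}]
We have $\sum_nh_n<\infty$. Fix $N\geq1$ with $\sum_{n>N}h_n<\frac14$. Let
$t_N:=0$. For each $s>N$, search for a time $t_s>t_{s-1}$ and a string
$x^s\in\B^s$ extending $\omega_{1:N}$ such that
\eqn{\label{eq-good}
\sum_{N<n\leq s}\frac{\M_{t_s}(x^s_{<n}\neg x^s_n)}{\M_{t_s}(x^s_{1:n})}<\frac12.
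}
The search ends because $\omega_{1:s}$ qualifies at all large times. If $x^s$
first differs from $\omega$ at $n$, then the $n$th term is
$\M_{t_s}(\omega_{1:n})/\M_{t_s}(\omega_{<n}\neg\omega_n)$. This ratio tends to
$1/h_n>4$, so for each $n$ this happens only finitely often. Hence $x^s$
converges to $\omega$.

Let $T_s$ be the set of $y$ such that $\omega_{1:N}\prefixeq y\prefixeq x^r$ for
some $r\leq s$. For $y\in T_s$ let $\mu_s(y):=\M_{t_r}(y)$, where $r$ is the
last such index. Then $\mu_s(y)$ is non-decreasing in $s$, and
$2^{-\ell(y)}\leqt\mu_s(y)\leq\M(y)$.

We first show that bounds along paths give a bound on the whole tree. Suppose
$P\geq0$ satisfies $\sum_{y\prefixeq v\prefixeq z}P(v)\leq\mu_s(y)$ for all
$y\prefixeq z$ in $T_s$. We claim that
\eqn{\label{eq-tree}
\sum_{v\in T_s:\,y\prefixeq v}P(v)\leq2\mu_s(y)\qquad\text{for all }y\in T_s.
}
Use induction from the leaves. Let $r\leq s$ be the last index with
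$y\prefixeq x^r$. The extensions of $y$ in $T_s$ all belong to $T_r$. So each of
them is a prefix of $x^r$, or extends a wrong turn $y'\in T_r$ from $x^r$ at a
position after $\ell(y)$. The prefixes contribute at most $\mu_s(y)$. By
Equation (\ref{eq-good}), the wrong turns satisfy
\eq{
\sum_{y'}\mu_s(y')\leq\sum_{y'}\M_{t_r}(y')\leq\tfrac12\M_{t_r}(y)
=\tfrac12\mu_s(y).
}
By induction their extensions contribute at most $\mu_s(y)$, which proves
Equation (\ref{eq-tree}).

We now enumerate functions $P_1,P_2,\ldots$, all initially zero. At stage $s>N$,
take each $k\leq s$ and each $v\in T_s$ in turn, and raise $P_k(v)$ as far as
the following constraints allow.
\eqn{
\label{eq-cap}P_k(v)&\leq2^{-k}\m_s(\ell(v)),\\
\label{eq-path}\sum_{j<\ell(y)}\ \sum_{y\prefixeq v'\prefixeq z}P_j(v')
&\leq\mu_s(y)\qquad\text{for all }y\prefixeq z\text{ in }T_s.
}
This is a finite rational computation, and the constraints remain true when $s$
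increases. Let $P:=\sum_kP_k$. By Equation (\ref{eq-cap}), the $P_j$ with
$j\geq\ell(y)$ contribute at most $2^{1-\ell(y)}\leqt\mu_s(y)$ along any path.
So Equation (\ref{eq-tree}) applies at every stage to a fixed multiple of $P$.
The limit $P$ is therefore enumerable and has a finite sum. By Theorem
\ref{thm-known} we have $P\leqt\m$, and there is a constant $C$ with
\eq{
P(\omega_{1:n})\leq C\,\M(\omega_{<n}\neg\omega_n)\qquad\text{for all }n.
}

Consider Equation (\ref{eq-path}) for $y=\omega_{1:d}$. The prefixes of $\omega$
contribute at most $C\sum_{n\geq d}\M(\omega_{<n}\neg\omega_n)$ to its left
side. If $z$ leaves $\omega$ by the wrong turn $y'$, then the remaining terms
contribute at most $\M(y')$, by Equation (\ref{eq-path}) for $y'$. So at all
times the left side is at most
\eq{
(C+1)\sum_{n\geq d}\M(\omega_{<n}\neg\omega_n)
\leq(C+1)\,\M(\omega_{1:d})\sum_{n\geq d}h_n.
}
Choose $k\geq N$ such that this is at most $\M(\omega_{1:d})/2$ for all $d>k$.
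The right side $\mu_s(\omega_{1:d})$ tends to $\M(\omega_{1:d})$. So for each
$d>k$, all constraints with $y=\omega_{1:d}$ are strict at all large stages.

The value $P_k(\omega_{1:n})$ occurs in Equation (\ref{eq-path}) only for
$y=\omega_{1:d}$ with $k<d\leq n$. At all large stages it is therefore raised
until Equation (\ref{eq-cap}) is an equality. Hence
$\m(\omega_{1:n})\geqt P_k(\omega_{1:n})=2^{-k}\m(n)$ for all $n\geq N$, so
$\omega$ is $K$-trivial.
\end{proof}

The second proof is a cost function construction in the style of \cite{DHNS03}.
The cost is the square root of the weight on the remaining wrong turns.

\begin{proof}[Proof of Theorem \ref{thm-atom}]
Let $W_1,W_2,\ldots$ be the r.e.\ subsets of $\N$, with finite approximations
$W_{k,s}$. We enumerate a set $A$, starting from $A_0:=\emptyset$. Let
$\omega^s$ and $\omega$ be the characteristic sequences of $A_s$ and $A$. For
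$n\geq1$ define
\eq{
S_s(n):=\sum_{n\leq i\leq s}\M_s(\omega^s_{<i}\neg\omega^s_i),\qquad
c_s(n):=\max_{r\leq s}\sqrt{S_r(n)},
}
and let $c_s(0):=c_s(1)$. Then $c_s(n)\leq1$ is non-increasing in $n$ and
non-decreasing in $s$. Stage $s+1$ is as follows.
\begin{enumerate}
\item Look for the least $k\leq s$ such that $W_{k,s}\cap A_s=\emptyset$ and
some $d\in W_{k,s}$ satisfies $d>2k$ and $c_s(d)\leq2^{-k}$.
\item If there is one, then $k$ {\it acts}. Put the least such $d$ into $A$ and
let $b_s:=2^{-k}$. Otherwise let $b_s:=0$.
\end{enumerate}
Each $k$ acts at most once, so $\sum_sb_s\leq1$ and the complement of $A$ is
infinite. Let
\eq{
S(n):=\sum_{i\geq n}\M(\omega_{<i}\neg\omega_i),\qquad c(n):=\sup_sc_s(n).
}
Then $S(n)\to0$ and $c(n)\geq\sqrt{S(n)}$.

We show that $c(n)\to0$. Given $k$, choose a stage $r_0$ after which no
$k'\leq k$ acts, and let $r\geq r_0$. If $\omega^r=\omega$, then
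$S_r(n)\leq S(n)$. Otherwise let $d$ be the first position where they differ.
Since $d$ enters $A$ after stage $r$, we have $S_r(d)\leq4^{-k}$, and hence
$S_r(n)\leq S(n)+4^{-k}$. For $r<r_0\leq n$ we have $S_r(n)=0$. So
$\limsup_nc(n)^2\leq4^{-k}$ for every $k$.

It follows that every infinite $W_k$ contains some $d>2k$ with
$c(d)\leq2^{-k}$, and therefore meets $A$. So the complement of $A$ is not r.e.,
and $\omega$ is incomputable.

Now define
\eq{
\nu_s(x):=c_s(\ell(x))\,[x\prefix\omega^s]+\sum_{r<s}b_r\,[x\prefix\omega^r],
}
where a bracket is $1$ if its condition holds and $0$ otherwise. Each $\nu_s/2$
is a semimeasure. If $x$ is a prefix of $\omega^s$ but not of $\omega^{s+1}$,
then $c_s(\ell(x))\leq b_s$. So $\nu_s(x)$ is non-decreasing in $s$, and the
limit is enumerable. Hence $\M(\omega_{1:n})\geqt c(n)\geq\sqrt{S(n)}$, and
\eq{
\sum_ne_n\leq\sum_nh_n\leqt\sum_n\frac{S(n)-S(n+1)}{\sqrt{S(n)}}
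\leq2\sum_n\left(\sqrt{S(n)}-\sqrt{S(n+1)}\right)\leq2.
}
\end{proof}

\section{Discussion}

\subsubsect{Summary}
What $\Mn$ can learn depends sharply on how its errors are counted. With finite
total absolute error it learns only $K$-trivial sequences, although these
include incomputable ones. With finite total squared error, the usual criterion
in Solomonoff's convergence theorem, it learns a halting sequence. Under that
criterion every limit computable sequence appears as the selected bits of a
sequence it learns. None of these statements depends on the universal machine.

\subsubsect{Consequences}
Solomonoff induction is often described as the ideal that practical sequence
predictors approximate. Theorem \ref{thm-poly} shows how demanding this ideal
is. Any predictor that agrees with it whenever it is sufficiently confident is
already an efficient halting oracle. For the same reason, each universal prior
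can be computed to $k$ binary digits, in time polynomial in $k$ and the length
of the string, from the predictions of any other.

There is also a consequence for sampling. Suppose each bit $b$ is drawn with
probability proportional to $\M(xb)^\gamma$, where $x$ is the output so far. A
sequence $\omega$ is then produced with probability
$\prod_n(1+h_n^\gamma)^{-1}$. For every $\gamma>1$ this is positive for the
halting sequence of Theorem \ref{thm-halting}, with no prompt at all. For
$\gamma=1$ it is zero for every halting sequence.

These results are asymptotic. The order in Theorem \ref{thm-halting} is
constructed for the purpose, and the proofs give no bound on the position of the
last mistake. Corollary \ref{cor-experts} concerns a predictor built from calls
to $\Mn$, and makes no claim about $\Mn$ itself on stochastic patterns.

\subsubsect{Open Questions}
\begin{enumerate}
\item Can $e_n$ tend to zero on the halting sequence of an optimal machine when
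the programs are listed in order of length?
\item Which $K$-trivial sequences have finite total error?
\item The reduction in Theorem \ref{thm-poly} is adaptive. Is there a
non-adaptive polynomial-time reduction for every coarse predictor?
\end{enumerate}

\appendix
\section{Table of Notation}

\begin{tabular}{|p{2.3cm}|p{10.4cm}|}
\hline
{\bf Symbol}&{\bf Description}\\
$\M$, $\M_s$&A universal prior and its approximation at stage $s$\\
$\Mn$&The normalisation of $\M$\\
$K$, $\m$&Prefix complexity and $2^{-K}$\\
$e_n$, $h_n$&The probability and the odds of the wrong bit at position $n$\\
$\chi$&The halting sequence in the standard order\\
$I_\sigma$, $\lambda(\sigma)$&The interval assigned to $\sigma$ and its length\\
$q_n$&The fraction of weight given to a first guess at level $n$\\
$\pi_n$&The length of the longest interval at level $n$\\
$a_s$&The push at stage $s$\\
$\beta$, $\sigma^n$&The enumerable random real and its address at level $n$\\
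$u(\sigma)$, $y(\sigma)$&The two bits marking a guess and the message after them\\
$x(\sigma)$&The string assigned to a visited $\sigma$\\
$\Phi$&A coarse predictor\\
$\leqt$, $\geqt$, $\eqt$&Comparisons up to a constant factor\\
\hline
\end{tabular}

\end{document}
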